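# The cost of an inactive constraint in decentralized saddle point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** A centralized primal-dual method forgets an inactive constraint after finitely many steps. We ask whether this remains true when each of $l$ agents keeps its own clipped copy of the multipliers, as in the decentralized Extragradient method of Yarmoshik, Rogozin, Khamisov, Dvurechensky and Gasnikov. It does not: one constraint with arbitrarily large slack can set the rate forever.

We determine this rate on every network. For a gossip matrix $W$ with norm one and condition number $\chi$, let $\tau=l\max_k\|W^+e_k\|^2$. On well-conditioned strongly convex problems, the worst-case number of iterations per digit is $\Theta(\chi^2)$ with equalities and $\Theta(\tau)$ with inequalities. On the complete graph $\chi=1$, while $\tau=l-1$. Acceleration recovers only a square root. Every stable fixed-coefficient method that exchanges just the clipped multipliers and auxiliary variables needs $\Omega(\sqrt\tau)$ steps, and a rescaled, restarted Extragradient method attains this bound at fixed accuracy.

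## 1 Introduction

Optimal power flow problems contain many inequality constraints, such as line limits, and few of them bind at the optimum. The authors of [1] decentralize such problems by giving each agent a copy of the multipliers, linking the copies through a gossip matrix, and running Extragradient. They show that Khamisov's reformulation [2] leads to the same saddle point problem. Inequalities enter only through the clipping of each copy at zero, and the $O(1/N)$ analysis treats them together with equalities. We ask what this clipping costs, and in particular whether an inactive constraint is still free.

Known linear rates fall into two groups.

(i) Rates that depend on the network through its spectral gap. For equalities, optimal methods and lower bounds are given in [3, 4]. Common regularizers and more general couplings are treated in [5, 6, 7] by specially designed methods. The method of [5], for example, mixes the variables before the proximal step.

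(ii) Rates obtained from error bounds [8, 9]. These cover Extragradient, but their constants are not computed in terms of the network. The closest work to our question is [9], which proves finite identification of the active set without strict complementarity. It makes no claim about constraints whose slack and multiplier both vanish in the limit. We will see that decentralization turns one inactive constraint into many constraints of this kind.

In this paper we find the network parameter $\tau$ that governs inequalities, and prove matching upper and lower bounds for every gossip matrix. On well-conditioned problems they read as follows.

| | Equalities | Inequalities |
|---|---|---|
| Method of [1], iterations per digit (Theorem 1) | $\Theta(\chi^2)$ | $\Theta(\tau)$ |
| Best stable price method, fixed accuracy (Theorems 2, 3) | $\Theta(\chi)$ | $\Theta(\sqrt\tau)$ |

Price methods are defined in Section 4.3. Always $\tau\ge l-1$, so no choice of weights or Chebyshev preconditioner removes the effect. On the complete graph, the lower bounds of [3, 4] evaluate to $O(\log(1/\varepsilon))$ for the parameters of our hard problem, whereas Theorem 2 gives $\Omega(\sqrt l)$ in its narrower class of methods.

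The mechanism is simple. Suppose one agent holds all the spare capacity and each other agent has a small deficit. Capacity moves in proportion to price differences. Under an equality, the price of the first agent falls far below zero and the transfer is fast. Under an inequality its price stays at zero, however much capacity it holds.

Several of our tools are borrowed. The upper bounds combine a Hoffman-type estimate [10] with the arguments of [8] and the restarts of [11]. Theorem 2 adapts the use of Markov's inequality by Nisan and Szegedy [12]. The relation between Dirichlet eigenvalues and hitting times behind Section 5.2 is classical [13].

## 2 Problem Statement

A connected network of $l\ge2$ agents solves

$$
\min_x\ f(x)=\sum_{k=1}^l f^k(x^k)\quad\text{s.t.}\quad \sum_{k=1}^l(A^kx^k-b^k)=0,\qquad \sum_{k=1}^l(C^kx^k-d^k)\le0 . \tag{1}
$$

There are $m\ge0$ equalities and $p\ge0$ inequalities. Only agent $k$ knows $f^k,A^k,b^k,C^k,d^k$.

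The problem in [1] also has local boxes and a shared variable. Our upper bounds are for (1) as stated. Our lower bounds remain valid if sufficiently wide boxes are added, because the iterates involved are bounded. Shared variables are discussed in Section 7.2.

## 3 Mathematical setting

Put $B^k=\binom{A^k}{C^k}$, $c^k=\binom{b^k}{d^k}$ and $\mathcal Y=\mathbb R^m\times\mathbb R^p_+$.

**Assumption 1.** Each $f^k$ is $\mu$-strongly convex with $1$-Lipschitz gradient. Moreover $\|B^k\|\le1$ and $\frac1l\sum_kB^kB^{k\top}\succeq\sigma^2I$ for some $\sigma>0$.

Under this assumption (1) has a unique solution $x^*$ and a unique multiplier $y^*\in\mathcal Y$. By *well conditioned* we mean that $\mu\le1$ and $\sigma\le2/5$ are fixed positive constants.

A gossip matrix $W$ is symmetric and positive semidefinite, with kernel $\operatorname{span}\{\mathbf 1\}$. We never use its sparsity, so $W$ may also be a polynomial in a Laplacian or the square root of one. Let $\lambda$ be its smallest positive eigenvalue, $\chi=\|W\|/\lambda$, and $W^+$ its pseudoinverse. Define

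$$
\tau=l\max_k\|W^+e_k\|^2,\qquad 
\theta=\begin{cases}\tau,&p\ge1,\\ \lambda^{-2},&p=0.\end{cases}
$$

Since $\sum_k\|W^+e_k\|^2=\operatorname{tr}(W^+)^2$, we have

$$
\max\{\lambda^{-2},\,(l-1)\|W\|^{-2}\}\le\operatorname{tr}(W^+)^2\le\tau\le l\lambda^{-2}. \tag{2}
$$

If $W=\mathsf L^{1/2}$ for a graph Laplacian $\mathsf L$, then $\tau$ is a hitting time. Indeed, for the continuous-time walk with generator $-\mathsf L$, the vector $H$ of expected times to reach $k$ solves $\mathsf LH=\mathbf 1-le_k$ with $H_k=0$. Its mean is therefore $l\,\mathsf L^+_{kk}=l\|W^+e_k\|^2$.

## 4 Saddle point problem and algorithms

### 4.1 Formulation

Let $\mathbf B=\operatorname{diag}(B^k)$, $\mathbf W=W\otimes I$ and $\mathbf y^*=\mathbf 1\otimes y^*$, and let $\mathbf c$ stack the $c^k$. The formulation of [1] is

$$
\min_{x,z}\max_{y\in\mathcal Y^l}\ f(x)+\langle y,r(x,z)\rangle,\qquad r(x,z)=\mathbf Bx-\mathbf c+\mathbf Wz. \tag{3}
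$$

We call $y^k$ the price of agent $k$. For $\zeta=(x,y,z)$, the operator of (3) is

$$
F(\zeta)=\big(\nabla f(x)+\mathbf B^\top y,\ -r(x,z),\ \mathbf Wy\big),
$$

with Lipschitz constant $\Lambda\le2+\|W\|$. Let $\Pi$ be the projection onto $\mathcal Y^l$. Applied to $\zeta$, it acts on $y$ only. Put

$$
\mathcal S=\{(x^*,\mathbf y^*,z):\ \Pi\, r(x^*,z)=0\}.
$$

This set contains every $(x^*,\mathbf y^*,z)$ for which all blocks of $r(x^*,z)$ are equal, so it is nonempty. For $\zeta^*\in\mathcal S$ and $y\in\mathcal Y^l$, complementary slackness gives $\langle F(\zeta^*),\zeta-\zeta^*\rangle=-\langle r(x^*,z^*),y\rangle\ge0$. Hence

$$
\langle F(\zeta),\zeta-\zeta^*\rangle\ge\mu\|x-x^*\|^2 .
$$

### 4.2 Extragradient

Algorithm 1 of [1] is

$$
\zeta_{i+1/2}=\Pi(\zeta_i-hF(\zeta_i)),\qquad \zeta_{i+1}=\Pi(\zeta_i-hF(\zeta_{i+1/2})). \tag{4}
$$

Its output is $\hat\zeta_N=\frac1N\sum_{i<N}\zeta_{i+1/2}$. Korpelevich's inequality [14] states that, for feasible $\zeta^*$,

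$$
\|\zeta_{i+1}-\zeta^*\|^2\le\|\zeta_i-\zeta^*\|^2-(1-h^2\Lambda^2)\|\zeta_i-\zeta_{i+1/2}\|^2-2h\langle F(\zeta_{i+1/2}),\zeta_{i+1/2}-\zeta^*\rangle .
$$

Write $\rho_i=\|\zeta_i-\zeta_{i+1/2}\|$ and $\delta_i=\|x_{i+1/2}-x^*\|$. For $h\Lambda\le1/2$ and $\zeta^*\in\mathcal S$ we obtain

$$
\|\zeta_{i+1}-\zeta^*\|^2\le\|\zeta_i-\zeta^*\|^2-\tfrac34\rho_i^2-2h\mu\,\delta_i^2. \tag{5}
$$

Also $\|\zeta_{i+1/2}-\zeta^*\|\le\frac32\|\zeta_i-\zeta^*\|$, because $\zeta^*=\Pi(\zeta^*-hF(\zeta^*))$.

### 4.3 Price methods

A *price method* is a recursion

$$
\begin{aligned}
x_{t+1}&=\sum_{j\le t}\big[\alpha_{tj}x_j-\alpha'_{tj}(\nabla f(x_j)+\mathbf B^\top y_j)\big],\\
y_{t+1}&=\Pi\sum_{j\le t}\big[\beta_{tj}y_j+\beta'_{tj}\,r(x_j,z_j)\big],\\
z_{t+1}&=\sum_{j\le t}\big[\gamma_{tj}z_j-\gamma'_{tj}\mathbf Wy_j\big].
\end{aligned}
$$

We require $\sum_j\alpha_{tj}=\sum_j\beta_{tj}=\sum_j\gamma_{tj}=1$. For each $t$, either $\sum_j\beta'_{tj}>0$ or all $\beta'_{tj}$ vanish. The coefficients may be tuned to $W,\mu,\sigma$ and the accuracy, but do not otherwise depend on the problem.

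Each step needs one exchange of $y$ and $z$. The class allows extragradient and optimistic steps, momentum, anchoring, averaging, scheduled restarts and different step sizes for the three blocks.

Throughout, $a=2/5$. The *two-agent test* with link weight $\omega\in(0,1]$ is the problem

$$
\phi=\tfrac1{\sqrt2}(1,-1),\qquad W=\omega\phi\phi^\top,\qquad f^k(x^k)=\tfrac12(x^k-\phi_k)^2,\qquad ax^1+ax^2=0 .
$$

**Definition.** A price method is *$K$-stable* if, in the two-agent test started from $(x_0,y_0,z_0)=(0,\phi/a,0)$, it satisfies $\|x_t\|\le K$ and $a\|y_t\|\le K$ for all $t$ and all $\omega\in(0,1]$.

Lemma 4 derives stability from the usual bound on the distance of the iterates to a solution.

## 5 Error bound and slow mode analysis

Nothing in this section requires $\|W\|=1$.

### 5.1 Distance to the solution set

We first bound the correction of $z$ needed to reach $\mathcal S$. Fix one constraint, and let $q\in\mathbb R^l$ be the corresponding row of $r(x^*,z)$ across the agents.

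For an equality, $q\perp\mathbf 1$. The correction $-W^+q$ cancels $q$ and has norm at most $\lambda^{-1}\|q\|\le\sqrt\theta\|q\|$.

For an inequality, $\sum_kq_k\le0$. Write $q=q_+-q_-$ and choose $t\in[0,1]$ with $tq_--q_+\perp\mathbf 1$. The correction $W^+(tq_--q_+)$ turns $q$ into $-(1-t)q_-\le0$. Its norm is at most

$$
\|tq_--q_+\|_1\max_k\|W^+e_k\|=2\|q_+\|_1\sqrt{\tau/l}\le2\sqrt\tau\,\|q_+\|.
$$

Summing squares over the rows, the total correction has norm at most

$$
2\sqrt\theta\,\|\Pi r(x^*,z)\|\le2\sqrt\theta\,\big(\|\Pi r(x,z)\|+\|x-x^*\|\big). \tag{6}
$$

Next let $\bar y$ be the projection of $y$ onto the consensus subspace. Then $\|y-\bar y\|\le\lambda^{-1}\|\mathbf Wy\|$, and Assumption 1 gives

$$
\sigma\|\bar y-\mathbf y^*\|\le\|\mathbf B^\top(\bar y-\mathbf y^*)\|\le\|\mathbf B^\top(y-\mathbf y^*)\|+\|y-\bar y\|.
$$

Since $\sigma\le1$, it follows that

$$
\sigma\|y-\mathbf y^*\|\le\|\mathbf B^\top(y-\mathbf y^*)\|+2\lambda^{-1}\|\mathbf Wy\|. \tag{7}
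$$

Adding these estimates proves the following.

**Lemma 1.** For every $\zeta$, $\operatorname{dist}(\zeta,\mathcal S)\le\sigma^{-1}(1+2\sqrt\theta)\,\mathcal R(\zeta)$, where

$$
\mathcal R(\zeta)=\|x-x^*\|+\|\mathbf B^\top(y-\mathbf y^*)\|+\|\mathbf Wy\|+\|\Pi r(x,z)\|.
$$

### 5.2 The hard problem

Let $\phi$ minimize $\|Wy\|$ over unit vectors $y\ge0$ that have at least one zero coordinate. Put $\omega=\|W\phi\|>0$, and let $S$ be the support of $\phi$. Varying the coordinates in $S$ gives

$$
(W^2\phi)_k=\omega^2\phi_k\qquad(k\in S).
$$

To bound $\omega$, take $k$ attaining the maximum in $\tau$, and put $q=(W^+)^2e_k$ and $y=(\max_jq_j)\mathbf 1-q$. Then $y\ge0$ has a zero coordinate, and $\|Wy\|^2=\tau/l$. Since $q\perp\mathbf 1$, the mean of $y$ is $\max_jq_j\ge q_k=\tau/l$. Thus $\|y\|^2\ge\tau^2/l$, and so $\omega^2\le1/\tau$.

The *hard problem with an inequality* is

$$
\min_x\sum_k\tfrac12(x^k-\phi_k)^2\quad\text{s.t.}\quad\sum_k(ax^k-d^k)\le0,\qquad d^k=\begin{cases}0,&k\in S,\\ D,&k\notin S,\end{cases}
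$$

where $D>\sqrt l$. The constraint is inactive, with slack at least $D-\sqrt l$.

The *hard problem with an equality* has the same costs and the constraint $\sum_kax^k=0$. Here $\phi$ is instead a unit eigenvector of $W$ with eigenvalue $\omega=\lambda$. The two-agent test is a problem of this kind.

In both cases $x^*=\phi$, $y^*=0$, $\mu=1$, $\sigma=a$ and $\omega^2\le1/\theta$. Consider points of the form

$$
x=\xi\phi,\qquad y=\eta\phi,\qquad z=-vW\phi. \tag{8}
$$

At such a point $\nabla f(x)+\mathbf B^\top y=(\xi-1+a\eta)\phi$ and $Wy=\eta W\phi$. In the equality case, $r=(a\xi-\omega^2v)\phi$. In the inequality case the same formula holds on $S$, while

$$
r^k=-D-v(W^2\phi)_k\qquad(k\notin S).
$$

For large $D$, the sign condition on $\beta'_{tj}$ therefore keeps the prices outside $S$ at zero. On $S$ the projection does nothing as long as $\eta\ge0$. Induction on $t$ leads to the *scalar model*

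$$
\begin{aligned}
\xi_{t+1}&=\textstyle\sum_j[\alpha_{tj}\xi_j-\alpha'_{tj}(\xi_j-1+a\eta_j)],\\
\eta_{t+1}&=\textstyle\sum_j[\beta_{tj}\eta_j+\beta'_{tj}(a\xi_j-\omega^2v_j)],\\
v_{t+1}&=\textstyle\sum_j[\gamma_{tj}v_j+\gamma'_{tj}\eta_j].
\end{aligned} \tag{9}
$$

**Lemma 2.** Let a price method start from a point of the form (8). On the hard problem with an equality, its iterates are given by (8) and (9). On the hard problem with an inequality the same holds for $t\le t_1$, provided that (9) has $\eta_t\ge0$ for $t\le t_1$ and $D$ is large enough. For method (4), one threshold for $D$ serves all $t_1$ if the sequence $v_t$ is bounded.

### 5.3 Spectrum of the scalar model

Call a price method *uniform* if $\alpha_{tj}=\beta_{tj}=\gamma_{tj}$ and $\alpha'_{tj}=\beta'_{tj}=\gamma'_{tj}$. Method (4) is uniform. Put

$$
w=(u,\eta,g),\qquad u=1-\xi,\qquad g=1-\omega^2v/a.
$$

For a uniform method, (9) becomes $w_{t+1}=\sum_j(\alpha_{tj}I-\alpha'_{tj}M)w_j$. Hence $w_t=\psi_t(M)w_0$ for a polynomial $\psi_t$, where

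$$
M=\begin{pmatrix}1&-a&0\\ a&0&-a\\ 0&\omega^2/a&0\end{pmatrix}.
$$

With $s=a^2+\omega^2$, the characteristic polynomial of $M$ is

$$
\nu^3-\nu^2+s\nu-\omega^2=\nu(\nu-\tfrac15)(\nu-\tfrac45)-\omega^2(1-\nu).
$$

If $0<\omega^2\le1/250$, it is negative at $0$, $0.2$ and $0.8$, and positive at $10\omega^2$, $0.15$ and $1$. This locates the roots, and the eigenvectors are checked by substitution.

**Lemma 3.** For $0<\omega^2\le1/250$, the eigenvalues of $M$ satisfy

$$
0<\nu_1<10\omega^2\le0.04,\qquad 0.15<\nu_2<0.2,\qquad 0.8<\nu_3<1.
$$

The eigenvectors are $V(\nu_n)$, where $V(\nu)=(\nu^2+s,\ a,\ \nu^2-\nu+s)$.

### 5.4 A criterion for stability

Suppose that a uniform method, run with $W$ replaced by a fixed positive multiple of it, satisfies

$$
\|\zeta_t-\zeta^*\|\le K_0\|\zeta_0-\zeta^*\| \tag{10}
$$

in every two-agent test, for every start and every $\zeta^*\in\mathcal S$. After rescaling $z$, it is a price method for the original $W$.

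Let $\omega$ now denote the rescaled link weight. For points (8) and the solution of the same form, $\|\zeta-\zeta^*\|^2=u^2+\eta^2+(ag/\omega)^2$. The start in the definition of stability is $w_0=(1,1/a,1)$.

If $\omega^2>1/250$, then $\|\zeta_0-\zeta^*\|<7$, so $|u_t|,|\eta_t|\le7K_0$.

If $\omega^2\le1/250$, starting from an eigenvector shows that $|\psi_t(\nu_n)|\le K_0$. The vector $V(\nu)$ is the image of $(1,\nu,\nu^2)$ under a bounded linear map with bounded inverse, and the $\nu_n\in(0,1)$ are at least $0.1$ apart. So $w_0$ has absolutely bounded coordinates in the eigenbasis, and $\|w_t\|=O(K_0)$.

**Lemma 4.** A rescaled uniform method satisfying (10) is $CK_0$-stable, where $C$ is an absolute constant.

## 6 Main results

In this section $\|W\|=1$. Thus $\theta=\chi^2$ for problems with equalities only, and $\theta=\tau$ otherwise.

**Theorem 1 (rate of Extragradient).**

(a) Under Assumption 1, method (4) with $h=1/6$ satisfies, from any feasible start,

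$$
\operatorname{dist}^2(\zeta_{i+1},\mathcal S)\le\Big(1-\frac{\mu\sigma^2}{5000\,\theta}\Big)\operatorname{dist}^2(\zeta_i,\mathcal S).
$$

(b) Let $\theta\ge250$ and $0<h\le1/2$. Run (4) from $\zeta_0=0$ on the hard problem, with any sufficiently large $D$ in the inequality case. Then $y_i\ne0$ for every $i\ge1$, and

$$
\|x_i-x^*\|\ge\frac12\Big(1-\frac{10h}{\theta}\Big)^i\|x_0-x^*\|\qquad(i\ge20/h).
$$

The averaged output satisfies $\lim_{N\to\infty}N\|\hat x_N-x^*\|\ge4\theta/(25h)$.

*Proof.* (a) On an inequality row, $y_{i+1/2}-y_i\ge h\,r(x_i,z_i)$. On an equality row the two sides are equal. Hence each of

$$
\|\nabla f(x_i)+\mathbf B^\top y_i\|,\qquad\|\mathbf Wy_i\|,\qquad\|\Pi r(x_i,z_i)\|
$$

is at most $\rho_i/h=6\rho_i$. We also have $\|x_i-x^*\|\le\delta_i+\rho_i$ and $\nabla f(x^*)=-\mathbf B^\top\mathbf y^*$. Therefore $\mathcal R(\zeta_i)\le20\rho_i+2\delta_i$, and Cauchy–Schwarz gives

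$$
\mathcal R(\zeta_i)^2\le\frac{546}{\mu}\Big(\frac34\rho_i^2+\frac\mu3\delta_i^2\Big).
$$

Since $\theta\ge1$, Lemma 1 gives $\operatorname{dist}^2(\zeta_i,\mathcal S)\le9\theta\sigma^{-2}\mathcal R(\zeta_i)^2$. Apply (5) with the point of $\mathcal S$ nearest to $\zeta_i$.

(b) Put $P(\nu)=1-h\nu+h^2\nu^2$. In the scalar model,

$$
w_0=(1,0,1),\qquad w_i=P(M)^iw_0,\qquad w_{i+1/2}=(I-hM)P(M)^iw_0.
$$

Write $[\psi]=\sum_n\psi(\nu_n)/\prod_{n'\ne n}(\nu_n-\nu_{n'})$ for the second divided difference at the eigenvalues. Then $w_0=[V]$, so $\psi(M)w_0=[\psi V]$. In particular, the price coordinate is $a[\psi]$.

On $[0,1]$ both $P$ and $1-h\nu$ are positive, nonincreasing and convex, and so are their products. Hence $\eta_i\ge0$ and $\eta_{i+1/2}\ge0$. For $i\ge1$ the function $P^i$ is strictly convex, so $\eta_i>0$. The model converges because $0<P(\nu_n)<1$, so $v$ is bounded. Lemma 2 thus applies at all times.

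We have $u_i=\sum_n\kappa_nP(\nu_n)^i$ with $\kappa_n=(\nu_n^2+s)/\prod_{n'\ne n}(\nu_n-\nu_{n'})$. By Lemma 3 and the identity $s=\nu_1\nu_2+\nu_1\nu_3+\nu_2\nu_3$,

$$
\kappa_1\ge\frac{s}{\nu_2\nu_3}\ge1,\qquad \kappa_2\ge-\frac{0.04+0.164}{0.11\cdot0.6}>-3.1,\qquad\kappa_3>0.
$$

Since $\nu_1+\nu_2=1-\nu_3<0.2$,

$$
P(\nu_1)-P(\nu_2)=h(\nu_2-\nu_1)\big(1-h(\nu_1+\nu_2)\big)\ge0.099h.
$$

For $i\ge20/h$ it follows that $u_i\ge(1-3.1e^{-1.98})P(\nu_1)^i\ge\frac12P(\nu_1)^i$. It remains to use $P(\nu_1)\ge1-10h/\theta$ and $\|x_i-x^*\|=|u_i|$.

Finally, $\sum_{i\ge0}(1-h\nu)P(\nu)^i=1/(h\nu)$ on $(0,1)$. Thus

$$
\sum_{i\ge0}u_{i+1/2}=\frac1h\Big[\nu+\frac s\nu\Big]=\frac{s}{h\nu_1\nu_2\nu_3}=\frac{s}{h\omega^2}\ge\frac{a^2\theta}{h}.\qquad\square
$$

For $\theta<250$, a variable that enters no constraint converges with factor $P(1)$, which is $31/36$ at $h=1/6$. So on well-conditioned problems the worst-case number of iterations per digit is $\Theta(\theta)$ for every $W$.

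By part (a), making the constraint of the hard inequality problem an equality, with the same data, gives $O(\chi^2)$ iterations per digit. Deleting the constraint gives $O(1)$.

For the next two theorems we take $z_0=0$ and measure the initial error by

$$
R_0=\|x_0-x^*\|+\|y_0-\mathbf y^*\|+\|\Pi(\mathbf Bx^*-\mathbf c)\|.
$$

**Theorem 2 (lower bound).** Run any $K$-stable price method on the hard problem from $(0,\phi/a,0)$, with any sufficiently large $D$ in the inequality case. Then

$$
\|x_t-x^*\|\ge\tfrac12\|x_0-x^*\|\ge R_0/8\qquad\text{for all } t\le\sqrt{\theta/K}.
$$

*Proof.* Consider (9) from $(\xi_0,\eta_0,v_0)=(0,1/a,0)$, and treat $\omega^2$ as a variable. By induction, $\xi_t$ and $\eta_t$ are polynomials in $\omega^2$ of degree at most $t/2$, and $v_{t+1}$ has degree at most $t/2$.

At $\omega=0$ the terms $\xi_j-1+a\eta_j$ and $a\xi_j-\omega^2v_j$ vanish, again by induction. Since the unprimed coefficients sum to one, $\xi_t=0$ and $a\eta_t=1$ there for all $t$.

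By Lemma 2, for $\omega\in(0,1]$ the same polynomials describe the two-agent test. Stability therefore gives $|\xi_t|\le K$ and $|a\eta_t|\le K$ on $0\le\omega^2\le1$.

Markov's inequality states that a polynomial of degree $n$ bounded by $K$ on $[0,1]$ has derivative at most $2n^2K$ in absolute value there. At the value $\omega^2\le1/\theta$ of the hard problem we obtain

$$
|\xi_t|\le\frac{Kt^2}{2\theta}\le\frac12,\qquad|a\eta_t-1|\le\frac{Kt^2}{2\theta}\le\frac12 .
$$

In particular $\eta_t>0$, so Lemma 2 applies in the inequality case too. Hence $\|x_t-x^*\|=|1-\xi_t|\ge1/2$. Finally, $R_0=1+1/a+a<4$. $\square$

**Theorem 3 (matching method).** Let Assumption 1 hold. Run (4) with $W$ replaced by $\sqrt\theta\,W$ and with $h=1/(6\sqrt\theta)$. Every $N=\lceil1200\sqrt\theta/(\mu\sigma^2)\rceil$ iterations, restart from $\frac1N\sum_{i<N}\zeta_i$. After $j$ restarts,

$$
\|x-x^*\|\le2^{1-j}R_0.
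$$

This price method is $K$-stable with an absolute constant $K$.

*Proof.* Below, $\mathbf W$, $r$ and $\mathcal S$ refer to the rescaled matrix. Its parameter $\theta$ equals one, so the constant in Lemma 1 is $3/\sigma$. Also $h\Lambda\le1/2$.

Consider one run. Put $R=\operatorname{dist}(\zeta_0,\mathcal S)$ and $T=hN\ge200/(\mu\sigma^2)$. Summing (5) gives

$$
\|\zeta_N-\zeta_0\|\le2R,\qquad\sum_{i<N}\rho_i^2\le\frac43R^2,\qquad\frac1N\sum_{i<N}\delta_i\le\frac{R}{\sqrt{2\mu T}}.
$$

Summing the full steps in (4) gives

$$
\frac1N\sum_{i<N}\nabla f(x_{i+1/2})+\mathbf B^\top\hat y_N=\frac{x_0-x_N}{T},\qquad\mathbf W\hat y_N=\frac{z_0-z_N}{T},\qquad r(\hat x_N,\hat z_N)\le\frac{y_N-y_0}{T}.
$$

The last relation is an equality on the equality rows. Therefore

$$
\mathcal R(\hat\zeta_N)\le\frac{6R}{T}+\frac{2R}{\sqrt{2\mu T}}\le0.13\,\sigma R,
$$

and Lemma 1 gives $\operatorname{dist}(\hat\zeta_N,\mathcal S)\le0.39R$. The restart point lies within $R\sqrt{4/(3N)}\le0.04R$ of $\hat\zeta_N$. So each run halves the distance to $\mathcal S$. By (6), the initial distance is at most $2R_0$.

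In a two-agent test the rescaled link weight is at most $\sqrt\theta$, so (5) still holds. Full steps and restarts never increase the bound $\|\zeta_0-\zeta^*\|$, and half steps exceed it by a factor of at most $3/2$. Lemma 4 applies with $K_0=3/2$. $\square$

Thus, for fixed $\varepsilon<1/8$ and a sufficiently large fixed $K$, the optimal number of steps of a $K$-stable price method to reach $\|x-x^*\|\le\varepsilon R_0$ on well-conditioned problems is $\Theta(\sqrt\theta)$.

**Remark.** Theorem 2 uses a worst-case starting price, whereas Theorem 1(b) uses the zero start of [1]. We do not know whether the factor $\log(1/\varepsilon)$ in Theorem 3 must multiply $\sqrt\tau$.

## 7 Examples and extensions

### 7.1 Standard networks

Let $W$ be the Laplacian divided by its norm. The values below follow from (2) and the known spectra. For vertex-transitive graphs $\tau=\operatorname{tr}(W^+)^2$.

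| Graph | $\chi^2$ | $\tau$ |
|---|---|---|
| complete | $1$ | $l-1$ |
| bounded-degree expander | $\Theta(1)$ | $\Theta(l)$ |
| hypercube | $\log_2^2l$ | $\Theta(l)$ |
| star | $l^2$ | $\Theta(l^3)$ |
| cycle | $\Theta(l^4)$ | $\Theta(l^4)$ |

On the complete graph, $\phi$ is constant on $l-1$ nodes. The hard problem then consists of $l-1$ identical consumers and one agent with spare capacity.

### 7.2 Shared variables and PG-EXTRA

In [1] each copy of the shared variable is also clipped to a common box, and this has the same effect. Take $\phi,S,\omega$ from the inequality case of Section 5.2. Minimize $\sum_kf^k(\tilde x)$ over $\tilde x\in[0,2]$, where

$$
f^k(\tilde x)=\tfrac12(\tilde x-\phi_k)^2\quad(k\in S),\qquad f^k(\tilde x)=\tfrac12(\tilde x+D)^2\quad(k\notin S).
$$

For large $D$ the solution is $0$. As in Lemma 2, the copies outside $S$ stay at zero along the bounded trajectories below.

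The method of [1] applies (4) to the operator $(\nabla f(\tilde x)+W\tilde z,\,-W\tilde x)$. On points $\tilde x=\xi\phi$, $\tilde z=vW\phi$, it acts on $(\xi,\,1-\omega^2v)$ through the matrix $\begin{pmatrix}1&-1\\ \omega^2&0\end{pmatrix}$. For $\tau\ge4$, this matrix has an eigenvalue $0<\nu\le2/\tau$ with eigenvector $((1-\nu)^{-1},1)$. From $\tilde x_0=\phi/(1-\nu)$, $\tilde z_0=0$ and with $h\le1$, we get $\tilde x_i=P(\nu)^i\tilde x_0$, where $P(\nu)\ge1-2h/\tau$.

PG-EXTRA [15] with mixing matrices $I-\mathsf L$ and $I-\mathsf L/2$ and step $\alpha$ can be written as

$$
\tilde x_{i+1}=\operatorname{Proj}_{[0,2]^l}\Big(\tilde x_i-\alpha\nabla f(\tilde x_i)-\mathsf L\tilde x_i-\tfrac12\textstyle\sum_{j<i}\mathsf L\tilde x_j\Big).
$$

Take $W=\mathsf L^{1/2}$, so that $\tau$ is the hitting time of Section 3. For $\alpha^2\ge2/\tau$, let $\delta$ be the smaller root of $\delta^2-(\alpha+\omega^2)\delta+\omega^2/2=0$. Then $0<\delta\le\omega^2/(\alpha+\omega^2)\le1/(\alpha\tau)$, and substitution shows that

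$$
\tilde x_i=\frac{2\alpha\delta}{\omega^2}(1-\delta)^i\phi
$$

is a trajectory. So with a common box and a constant step, PG-EXTRA needs $\Omega(\tau)$ iterations per digit. At such steps it has no linear rate depending only on the condition number and the spectral gap, unlike the method of [5].

### 7.3 Removing the effect

The bound $\sqrt\tau$ belongs to price methods and not to problem (1), in line with the rates in group (i) of the introduction. Within formulation (3), it is enough to let the agents compare their slacks. Let $\|W\|=1$ and add $\frac12\|\mathbf Wr(x,z)\|^2$ to the objective, in the spirit of the augmentation in [3].

The operator gains the term $(\mathbf B^\top\mathbf W^2r,\,0,\,\mathbf W^3r)$ and becomes $5$-Lipschitz. This term vanishes on the nonempty set $\mathcal S'=\{\zeta\in\mathcal S:\mathbf Wr=0\}$. For $h=1/10$ and $\zeta^*\in\mathcal S'$, inequality (5) holds with the additional decrease $2h\|\mathbf Wr_{i+1/2}\|^2$, where $r_i=r(x_i,z_i)$.

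Any $z$ with $\mathbf Wr(x^*,z)=0$ gives a point of $\mathcal S'$. So the correction (6) can be replaced by one of norm at most $\chi^2(\|\mathbf Wr\|+\|x-x^*\|)$. Estimate (7) is unchanged, and the half step gives

$$
\|\mathbf B^\top(y_i-\mathbf y^*)\|+\|\mathbf Wy_i\|=O(\rho_i+\delta_i+\|\mathbf Wr_i\|),\qquad\|\mathbf Wr_i\|\le\|\mathbf Wr_{i+1/2}\|+2\rho_i.
$$

Hence $\operatorname{dist}(\zeta_i,\mathcal S')=O(\chi^2/\sigma)\,(\rho_i+\delta_i+\|\mathbf Wr_{i+1/2}\|)$, which proves the following.

**Proposition 1.** On the augmented problem, each Extragradient iteration with $h=1/10$ contracts $\operatorname{dist}^2(\zeta_i,\mathcal S')$ by the factor $1-\Omega(\mu\sigma^2/\chi^4)$.

After Chebyshev preconditioning, which makes $\chi=O(1)$, the augmented method needs $O(1)$ iterations per digit on well-conditioned problems. With the same preconditioner, the original method still needs $\Omega(l)$.
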